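# The Compressibility Staircase of Heavy-Tailed Sequences in Arbitrary Dictionaries

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask how much more compressible a heavy-tailed i.i.d. sequence becomes when its innovation basis is replaced by the best dictionary of $N$ atoms. Consider $n$ samples of a law with a regularly varying tail of index $\alpha$, approximated by $k$ atoms in $\ell_p$, where $0<\alpha<p\le 2$. Put $\rho=n/k$ and $\ell=\min\{k,\ln n\}$, and fix an integer $j\ge1$. We prove that, throughout the range $\rho^j\ll N/k\ll(\rho/\ell^4)^{j+1}$, the best dictionary gives asymptotically the same error as keeping the $jk$ largest samples. An atom is thus worth an integer number of samples. In particular, for fixed $k$, no dictionary of $o(n^2)$ atoms improves on the innovation basis. No condition is placed on the coherence of the atoms or on the size of the coefficients. A version with an additive error term holds for all exchangeable $\ell_p$-compressible vectors with $p\le2$.**

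***Index Terms*—Compressible prior, heavy-tail distribution, $k$-term approximation, overcomplete dictionary, spread measure.**

## I. Introduction

SPARSE approximation describes a vector by a few atoms taken from a dictionary. Its success depends on both the signal and the dictionary, and a common way of improving it is to make the dictionary redundant. For a stochastic signal, one would like to know how much a given amount of redundancy can buy.

Following Cevher [2], Amini, Unser, and Marvasti [1] called an i.i.d. sequence $\ell_p$-compressible when a vanishing fraction of its first $n$ samples carries almost all of their $\ell_p$ energy. They showed that polynomially decaying laws have this property for large enough $p$. Moment characterizations were obtained in [3] and, for ergodic sequences, in [4]. Rates of wavelet approximation for the related continuous-time processes are given in [5]. In all these results the representation is fixed beforehand. Section IV-F of [1] considers a change of domain and recommends, on the grounds of independence, that the $k$-term approximation be made in the innovation domain. This raises our question. *Is the innovation domain really the best one, and how large must a dictionary be to outperform it?*

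Bounds that hold for arbitrary dictionaries are usually obtained by counting subspaces or description lengths [6]–[8]. A choice of $k$ atoms out of $N$ carries about $k\ln(N/k)$ nats, and locating one large sample takes about $\ln(n/k)$ nats. When $N/k=(n/k)^\gamma$, counting therefore leaves room for $\gamma$ samples per atom, a gain that varies continuously with the redundancy.

The obstacle to a better bound is cancellation. A combination of atoms with huge coefficients may have peaks where no single atom has one. The recent bounds of [9], for instance, go beyond metric entropy by assuming a lower Riesz bound. The closest result we know that allows cancellation is due to Zhelezov [10, Lemma 4]: if $B+B$ contains all 0–1 vectors of weight three in $\mathbb F_3^n$, then $|B|=\Omega(n^2)$. Counting gives only $n^{3/2}$.

In this paper, we show that the true gain is the integer part of $\gamma$. Throughout, $n\ge3$, $1\le k\le n$, $j\ge1$ is a fixed integer, and

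$$\rho=\frac nk,\qquad \ell=\min\{k,\ln n\}.$$

Both $k$ and $N$ may depend on $n$. The $j$th step of the staircase is the range in which

$$\frac{N}{k\rho^{j}}\to\infty \tag{1}$$

and

$$\frac Nk=o\left(\Big(\frac{\rho}{\ell^4}\Big)^{j+1}\right). \tag{2}$$

For fixed $k$, this is simply $n^j\ll N\ll n^{j+1}$. We prove that on this step, for $p\le2$, the best dictionary does with $k$ atoms what the innovation basis does with $jk$. Theorem 2 shows this for every exchangeable $\ell_p$-compressible vector, up to a vanishing fraction of the total energy. Theorem 3 shows it up to a factor $1+o(1)$ in the error itself, for i.i.d. samples with a regularly varying tail of index $\alpha<p$. The same method extends Zhelezov's bound to all fixed weights and numbers of terms, over any field.

The lower bound starts from the cell-sampling idea of data-structure theory (see, e.g., [11]): a small random part of the dictionary spans a space too small to serve many coordinates. We sample blocks of atoms instead of single atoms. The main new ingredient, Lemma 1, cuts any random set into blocks that are *spread* in the sense of [12], with one additional small factor. It was suggested by the Dilworth truncation of a submodular function [13]. We combine it with the Park–Pham theorem [14], with a planted likelihood-ratio computation in the manner of [17], and with the perceptron argument [18].

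## II. Peak Sets of $k$-Term Expansions

The results of this section concern the dictionary alone. They bound the number of sets of coordinates on which a $k$-term expansion of moderate energy can be large.

### A. Definitions and Notations

We write $[n]=\{1,\dots,n\}$ and denote the innovation (canonical) basis by $I=\{e_1,\dots,e_n\}$.

*Definition 1:* A dictionary is any finite set $D\subset\mathbb R^n$. The set of linear combinations of at most $k$ of its atoms is denoted by $\Sigma_k(D)$.

*Definition 2:* For $\beta\ge1$, a set $A\subset[n]$ is a "$\beta$-peak set" if some $v\in\Sigma_k(D)$ satisfies $\|v\|_2^2\le\beta k$ and $|v_a|\ge1$ for all $a\in A$.

A *block* is a nonempty subset of $D$. For a collection $J$ of blocks, $|J|$ is the number of blocks and $\cup J$ is their union. A weight $w$ on blocks is extended to collections by $w(J)=\prod_{B\in J}w(B)$, with $w(\emptyset)=1$.

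### B. Results

*Lemma 1:* Let $R\ge1$ and $|D|\le kR^{j+1}$, and let $S$ be a random subset of $D$ with $|S|\le k$. There exist a weight $w\ge0$ and a partition $\mathcal B=\mathcal B(S)$ of $S$ into blocks such that

$$\sum_B|B|\,w(B)\le2kR, \tag{3}$$

$$w(B)\ge R^{-j|B|}\quad\text{whenever }P(B\in\mathcal B)>0, \tag{4}$$

$$P(J\subset\mathcal B)\le\frac eR\,w(J)\quad\text{for every }J\neq\emptyset. \tag{5}$$

*Proof:* Maximize

$$\Phi=\mathbb E\Big\{\sum_{B\in\mathcal B}\ln w(B)\Big\}-\frac1R\sum_Bw(B)$$

over all partition rules $S\mapsto\mathcal B(S)$ and all weights $w\ge 0$ that are at least $R^{-j}$ on singletons. For a given rule, the best weight is $w(B)=R\,P(B\in\mathcal B)$, raised to $R^{-j}$ on the singletons where it is smaller. There are finitely many rules, so a maximizer exists. The formula for $w$ gives (5) for $|J|=1$. It also gives $\sum_B|B|w(B)\le kR+|D|R^{-j}$, and hence (3).

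If a block violated (4), splitting it into singletons would increase $\Phi$.

Finally, let $|J|\ge2$ and $P(J\subset\mathcal B)>0$. Add $e\,w(J)$ to the weight of the block $\cup J$, and merge $J$ into that block whenever $J\subset\mathcal B$. The first term of $\Phi$ grows by at least $P(J\subset\mathcal B)$, and the subtracted term grows by $e\,w(J)/R$. Maximality yields (5). ∎

The next lemma is the nonuniform form of the Park–Pham theorem [14], [15]. Appendix A derives this formulation from [14].

*Lemma 2:* There is an absolute constant $K$ with the following property. Let $u\ge0$ be a weight on a finite set, and let $\mathcal F$ be an increasing family of subsets whose minimal members have at most $k$ elements. Select each element $B$ independently with probability $\min\{1,Ku(B)\ln(2k)\}$. If the selected set lies in $\mathcal F$ with probability less than $1/2$, then there is a family $\mathcal G$ such that every member of $\mathcal F$ contains a member of $\mathcal G$ and $\sum_{J\in\mathcal G}u(J)\le1/2$.

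We state the counting theorem for an abstract set $D$. One should think of $h(T)$ as the set of coordinates that the atoms in $T$ can serve.

*Theorem 1:* Let $c\ge1$, $\omega\ge1$, $jk\le m\le ck$, and

$$k\le|D|\le k\Big(\frac{\rho}{\omega^3\ell^4}\Big)^{j+1}.$$

Let $\mathcal A$ be a family of $m$-subsets of $[n]$. To each $A\in\mathcal A$ attach a set $S(A)\subset D$ of at most $k$ elements. Suppose that an inclusion-preserving map $h:2^D\to2^{[n]}$ satisfies, for every $T\subset D$:

1) $|h(T)|\le c\,\ell\,|T|$; and
2) the sets $A\setminus h(T)$, for $A\in\mathcal A$ with $S(A)\subset T$, take at most $e^{ck}$ values.

Then, with $C$ depending only on $j$ and $c$,

$$|\mathcal A|\le e^{Ck}\rho^m\,\omega^{-(m-jk)}. \tag{6}$$

*Proof:* Implied constants depend only on $j$ and $c$. Put

$$R=\frac{\rho}{\omega^3\ell^4}\ge1,\qquad\lambda=\omega^2\ell^2.$$

Let $A$ be uniform on $\mathcal A$, and apply Lemma 1 to $S(A)$. Independently of $A$, form a collection $W$ by selecting each block independently with probability $q(B)=\min\{1,w(B)\}$. Define

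$$H=h\big(\cup(W\cup\mathcal B)\big),\qquad A^\circ=A\setminus H.$$

*Step 1 (the elements of $A\cap H$).* Condition on $W$. For $a\in[n]$, let $\mathcal F_a$ be the increasing family generated by the possible values $\mathcal C$ of $\mathcal B$ for which $a\in h(\cup(W\cup\mathcal C))$. Its minimal members have at most $k$ blocks. Let $W'$ be an independent selection as in Lemma 2, with weights $u(B)=\lambda w(B)$, and put

$$X=\{a:P(W'\in\mathcal F_a\mid W)\ge1/2\}.$$

Since $h$ preserves inclusion, $W'\in\mathcal F_a$ implies $a\in h(\cup(W\cup W'))$. By hypothesis 1), (3), and $\ln(2k)\le2\ell$,

$$\mathbb E|X|\le2c\ell\,\big(1+K\lambda\ln(2k)\big)\,2kR=O(n/\omega). \tag{7}$$

For $a\notin X$, Lemma 2 provides a family $\mathcal G_a$, depending only on $W$, with

$$\sum_{J\in\mathcal G_a}\lambda^{|J|}w(J)\le\frac12. \tag{8}$$

In particular, $\emptyset\notin\mathcal G_a$. Give each block the list

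$$L(B)=\{a\notin X:\{B\}\in\mathcal G_a\}.$$

Let $Z$ be the set of $a\notin X$ for which $\mathcal B$ contains a member of $\mathcal G_a$ with at least two blocks. If $a\in H$, then $\mathcal B\in\mathcal F_a$. Therefore

$$H\subset X\cup Z\cup\bigcup_{B\in\mathcal B}L(B). \tag{9}$$

Because $\mathcal B$ is independent of $W$, (5) and (8) give

$$\mathbb E\sum_{B\in\mathcal B}|L(B)|\le\frac{en}{2R\lambda}=O(k\omega\ell^2),\qquad \mathbb E|Z|\le\frac{en}{2R\lambda^2}=O\Big(\frac k\omega\Big). \tag{10}$$

*Step 2 (the elements of $A^\circ$).* For deterministic $A'\subset[n]$ and collections $G,V$, and for a possible value $\mathcal C$ of $\mathcal B$, define

$$f(A',G)=P(A'\subset A,\ G\subset\mathcal B),\qquad Q(A',\mathcal C)=\sum_{G\subset\mathcal C}\frac{f(A',G)}{q(G)},$$

$$\Lambda(A',V)=\mathbb E\left\{\frac{\mathbf 1[A'\subset A,\ \mathcal B\subset V]}{q(\mathcal B)}\right\}.$$

The denominators are positive by (4). Since $P(W\cup\mathcal C=V)=\mathbf 1[\mathcal C\subset V]\,P(W=V)/q(\mathcal C)$, we have

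$$P(A'\subset A,\ W\cup\mathcal B=V)=P(W=V)\,\Lambda(A',V).$$

By hypothesis 2), the set $A^\circ\subset A$ has at most $e^{ck}$ possible values once $W\cup\mathcal B=V$ is given. Summing over these values and over $V$ yields

$$\mathbb E\left\{\frac1{\Lambda(A^\circ,W\cup\mathcal B)}\right\}\le e^{ck}. \tag{11}$$

Next, for fixed $A'$ and $\mathcal C$, averaging over $W$ gives

$$\mathbb E\,\Lambda(A',W\cup\mathcal C)=\mathbb E\left\{\frac{\mathbf 1[A'\subset A]}{q(\mathcal B\cap\mathcal C)}\right\}\le Q(A',\mathcal C).$$

Conditioning on $A$ and summing over its $2^m$ subsets $A'$, we obtain

$$\mathbb E\left\{\frac{\Lambda(A^\circ,W\cup\mathcal B)}{Q(A^\circ,\mathcal B)}\right\}\le2^m. \tag{12}$$

*Step 3 (fixing $W$).* By Markov's inequality, with probability at least $1/2$ none of the five variables in (7), (10), (11), and (12) exceeds ten times the bound on its mean. Fix a value of $W$ for which this holds for at least half of the sets $A\in\mathcal A$, and call those sets *good*. The set $X$ and the lists $L(B)$ are now fixed.

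A good set has $Q(A^\circ,\mathcal B)\ge(100\,e^{ck}2^m)^{-1}$, and the sum defining $Q$ has at most $2^k$ terms. Hence there is $G\subset\mathcal B$ such that $(A^\circ,G)$ belongs to

$$\mathcal P=\{(A',G):q(G)\le100\,e^{ck}2^{m+k}f(A',G)\}.$$

Note that $(\emptyset,\emptyset)\in\mathcal P$. Since $\sum_{A',G} f(A',G)\le2^{m+k}$,

$$\sum_{(A',G)\in\mathcal P}q(G)\le e^{O(k)}. \tag{13}$$

*Step 4 (counting the good sets).* Let $A$ be good, with $G$ as in Step 3. Using (9), assign each element of $(A\cap H)\setminus(X\cup Z)$ to one block $B\in\mathcal B$ whose list contains it. Let $d_B$ be the number of elements assigned to $B$. We attach to $A$ a record $(A_0,G_0,Y,A_1,A_2,A_3)$ as follows.

- If $|A^\circ|+\sum_{B\in G}d_B\ge j\,|\cup G|$, then $(A_0,G_0)=(A^\circ,G)$. Otherwise $(A_0,G_0)=(\emptyset,\emptyset)$.
- $Y$ consists of the blocks $B\in\mathcal B\setminus G$ with $d_B\ge j|B|+1$.
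- $A_1$ consists of the elements assigned to blocks of $G_0\cup Y$.
- $A_2=A\cap H\cap X$, and $A_3=A\setminus(A_0\cup A_1\cup A_2)$.

The sets $A_0,\dots,A_3$ partition $A$, so the record determines $A$. Since $d_B$ is an integer, every block of $\mathcal B$ outside $G\cup Y$ has $d_B\le j|B|$. This rounding is the source of the staircase. In both cases of the first rule, we get

$$|A_3|\le jk+|Z|\le jk+O(k/\omega), \tag{14}$$

$$j\,|\cup G_0|+\sum_{B\in Y}(j|B|+1)\le|A_0|+|A_1|. \tag{15}$$

Give the record the mass

$$q(G_0)\prod_{B\in Y}\frac{w(B)}R\cdot(\omega\ell^2)^{-|A_1|}\Big(\frac\omega\rho\Big)^{|A_2|}\rho^{-|A_3|}.$$

The total mass of all records is $e^{O(k)}$. To see this, use $\sum_{U'\subset U}\prod_{i\in U'}u_i\le\exp\sum_{i\in U}u_i$ and sum in the following order.

- The sum over $A_3\subset[n]$ is at most $e^k$.
- The sum over $A_2\subset X$ is $e^{O(k)}$, because $|X|=O(n/\omega)$.
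- The sum over $A_1$ is $e^{O(k)}$. Indeed, for every $(G_0,Y)$ that occurs, $A_1$ lies in $\bigcup_{B\in G_0\cup Y}L(B)$, which has $O(k\omega\ell^2)$ elements.
- The sum over $Y$ is at most $e^{2k}$ by (3).
- The sum over $(A_0,G_0)$ is bounded by (13).

On the other hand, (4) and (15) give

$$q(G_0)\prod_{B\in Y}\frac{w(B)}R\ge R^{-|A_0|-|A_1|}.$$

Since $R\le R\omega\ell^2\le\rho/\omega$, each record has mass at least $\rho^{-m}\omega^{m-|A_3|}$. By (14) and $\omega^{1/\omega}\le e$, this is at least $e^{-O(k)}\rho^{-m}\omega^{m-jk}$. There are at least $|\mathcal A|/2$ records, and (6) follows. ∎

The number of all $m$-subsets of $[n]$ is at most $e^{O(k)}\rho^m$. Theorem 1 thus charges a factor $\omega$ for each element beyond the first $jk$. We now verify its hypotheses for peak sets.

*Lemma 3:* Let $\mathcal A$ be a family of $\beta$-peak sets, and let $S(A)$ be the set of atoms used by a vector $v$ as in Definition 2. Then hypotheses 1) and 2) of Theorem 1 hold for a suitable $h$, with $c$ depending only on $\beta$.

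*Proof:* Let $\Pi_T$ be the orthogonal projector onto the span of $T$. Put $\eta=1/(5\beta\ell)$ and

$$h(T)=\{a:\|\Pi_Te_a\|_2^2\ge\eta\}.$$

This map preserves inclusion. The trace of $\Pi_T$ is at most $|T|$, so $|h(T)|\le5\beta\ell|T|$.

Suppose that $S(A)\subset T$, so that $v$ is in the span of $T$. Start from $u=0$. As long as some $a\notin h(T)$ has $|v_a-u_a|>1/2$, add $\operatorname{sign}(v_a-u_a)\,\Pi_Te_a/(2\eta)$ to $u$. Each step lowers $\|v-u\|_2^2$ by at least $\frac1{2\eta}-\frac1{4\eta}$. There are therefore at most $4\eta\beta k=4k/(5\ell)$ steps. If $\ell=k$, there is no step at all. If $\ell=\ln n$, the final $u$ has at most $(2n+1)^{k/\ln n}\le e^{2k}$ possible values for the given $T$.

The final vector satisfies $\|u\|_2\le2\|v\|_2$, and $|u_a|\ge1/2$ on $A\setminus h(T)$. Hence $A\setminus h(T)$ lies in a set of at most $16\beta k$ coordinates that is determined by $u$. It has at most $e^{2k}2^{16\beta k}$ possible values. ∎

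## III. Compressible Random Sequences in a Dictionary

### A. Definitions and Notations

From now on, $0<p\le2$ is fixed. We shall use $(s+t)^p\le2(s^p+t^p)$ for $s,t\ge0$.

*Definition 3:* The $k$-term error of $x\in\mathbb R^n$ in $D$ is

$$\Delta_k(x,D)=\min_{v\in\Sigma_k(D)}\|x-v\|_p^p.$$

We abbreviate $\Delta_k(x,I)$ to $\Delta_k(x)$. Thus $\Delta_0(x)=\|x\|_p^p$, and $\Delta_0(x)-\Delta_k(x)$ is the energy $\sigma_p(k;x)^p$ of the $k$ largest entries, in the notation of [1].

*Definition 4:* A sequence of random vectors $x=x^{(n)}\in\mathbb R^n$ is "$\ell_p$-compressible" if, for every $\epsilon>0$, there are integers $s_n=o(n)$ such that $P(\Delta_{s_n}(x)\le\epsilon\Delta_0(x))\ge1-\epsilon$ for all large $n$.

For truncations of an i.i.d. sequence, this is Definition 6 of [1]. We only require $x$ to be *exchangeable*, which means that its law is invariant under permutations of the coordinates. A dictionary may depend on $n$, $k$, $p$, and the law of $x$, but not on the realization. We write $o_P(1)$ for a quantity that tends to zero in probability.

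### B. Main Results

We need a standard Chernoff-type bound, which is proved in Appendix B.

*Lemma 4:* Let $c_{ab}\in[0,d]$ for $a,b\in[n]$, and let $\pi$ be a uniform random permutation. If $\frac1n\sum_{a,b}c_{ab}\le\mu$, then, for $y>0$,

$$P\Big(\sum_ac_{a\pi(a)}\ge y\Big)\le\Big(\frac{e^2\mu}y\Big)^{y/d}.$$

*Theorem 2:* Let $0<p\le2$ and $N\ge n$.

1) Suppose that (2) holds and that $x$ is exchangeable and $\ell_p$-compressible. Then every sequence of dictionaries with at most $N$ atoms satisfies
$$\Delta_k(x,D)\ge\Delta_{jk}(x)-o_P(1)\,\Delta_0(x).$$
2) Suppose that (1) holds. Then there are dictionaries with at most $N$ atoms such that, uniformly in $x\in\mathbb R^n$,
$$\Delta_k(x,D)\le\Delta_{jk}(x)+o(1)\,\Delta_0(x).$$

*Proof of 1):* From $N\ge n$ and (2) we get $\rho\to\infty$. After doubling $N$, we may assume that $I\subset D$. A diagonal argument in Definition 4 gives $s_n=o(n)$ and $\delta_n\to0$ such that $\Delta_{s_n}(x)\le\delta_n\Delta_0(x)$ with probability tending to one.

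Condition on the multiset of entries of $x$, discard the trivial case $x=0$, and rescale. We may then suppose that $x_a=z_{\pi(a)}$, where $\pi$ is uniform and $z$ is deterministic, with

$$\Delta_0(z)=k,\qquad\Delta_{s_n}(z)\le\delta_nk.$$

All estimates below are uniform in such $z$. A best approximant is at least as good as zero, so it belongs to

$$\mathcal V=\{v\in\Sigma_k(D):\|v\|_p^p\le4k\}.$$

Fix $\epsilon\in(0,1)$. By separating the case in which $|t|/|s|$ is small, we find $C_\epsilon\ge1$ such that, for all real $s,t$,

$$|s|^p-|s-t|^p\le\epsilon|s|^p+C_\epsilon\min\{|s|,|t|\}^p. \tag{16}$$

Put $\theta=\epsilon/(6C_\epsilon)$, and define $\tau>0$ by $\tau^p=\theta/(4j+12)$. Let

$$A(v)=\{a:|x_a|\ge\tau,\ |v_a|\ge\tau\},\qquad\Psi(v)=\sum_a\min\{|x_a|,|v_a|,\tau\}^p.$$

Applying (16) outside $A(v)$ gives

$$\|x\|_p^p-\|x-v\|_p^p\le\sum_{a\in A(v)}|x_a|^p+\epsilon k+C_\epsilon\Psi(v). \tag{17}$$

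We first bound $\Psi$. Fix $v\in\mathcal V$, and split the array $\min\{|z_b|,|v_a|,\tau\}^p$ into its entries above $\rho^{-1/2}$ and the remaining ones.

At most $k\rho^{1/2}$ indices $b$ have $|z_b|^p>\rho^{-1/2}$. The first part therefore contributes to $\Psi(v)$ a sum of mean at most $4k\rho^{-1/2}$, with terms bounded by $\tau^p$.

The second part has terms bounded by $\rho^{-1/2}$. Bound its entries by $|v_a|^p$ when $z_b$ is among the $s_n$ largest entries of $z$, and by $|z_b|^p$ otherwise. This shows that its mean is at most $4ks_n/n+\delta_nk=o(k)$.

For large $n$, Lemma 4 now yields

$$P(\Psi(v)\ge2\theta k)\le\Big(\frac{4e^2}{\theta\rho^{1/2}}\Big)^{(4j+12)k}+e^{-\theta k\rho^{1/2}}\le2\rho^{-(j+3)k}.$$

There are at most $(e|D|/k)^k$ spans of $k$ atoms. By comparison of volumes, the part of $\mathcal V$ in each span has a net of $e^{O(k)}$ of its own points, of accuracy $\|v-v'\|_p^p\le\theta k$. For large $n$, these nets have at most $\rho^{(j+2)k}$ points in total. Moreover, $\Psi(v)\le2\Psi(v')+2\|v-v'\|_p^p$. Hence, with probability tending to one,

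$$C_\epsilon\Psi(v)\le6C_\epsilon\theta k=\epsilon k\quad\text{for all }v\in\mathcal V. \tag{18}$$

We next bound $|A(v)|$. Put

$$M=(4/\epsilon)^{1/p},\qquad k'=k+\lfloor\epsilon k\rfloor,\qquad m=jk'+\lfloor\epsilon k\rfloor+1.$$

A vector $v\in\mathcal V$ has at most $\epsilon k$ entries of modulus above $M$. Since $I\subset D$, setting them to zero gives $\tilde v\in\Sigma_{k'}(D)$. Since $p\le2$, we have $\|\tilde v\|_2^2\le4M^{2-p}k$. Thus every subset of $\{a:\tau\le|v_a|\le M\}$ is a $\beta$-peak set for $k'$ terms, where $\beta=4M^{2-p}\tau^{-2}$.

By (2), Theorem 1 and Lemma 3 apply with $k'$ in place of $k$ and with some $\omega\to\infty$. Because $m-jk'>\epsilon k$, there are at most $e^{O(k)}\rho^m\omega^{-\epsilon k}$ such peak sets of size $m$.

The set $\{a:|x_a|\ge\tau\}$ is uniformly distributed among the sets of its size, which is at most $k\tau^{-p}$. It contains a given $m$-set with probability at most $(\tau^p\rho)^{-m}$. The probability that it contains a peak set of size $m$ is therefore at most $(e^{O(1)}\omega^{-\epsilon})^k$, which tends to zero. Outside this event, all $v\in\mathcal V$ satisfy

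$$|A(v)|\le m-1+\epsilon k\le(1+3\epsilon)jk.$$

The average of the $s$ largest values of $|x_a|^p$ is nonincreasing in $s$, so

$$\sum_{a\in A(v)}|x_a|^p\le\Delta_0(x)-\Delta_{jk}(x)+3\epsilon k. \tag{19}$$

By (17)–(19), $\Delta_k(x,D)\ge\Delta_{jk}(x)-5\epsilon\Delta_0(x)$ with probability tending to one. This proves 1).

*Proof of 2):* Fix $\epsilon\in(0,1)$, and cut $[n]$ into $\lfloor\epsilon k\rfloor+1$ intervals of length at most $2\rho/\epsilon$. For each set of at most $j$ coordinates within one interval, include in $D$ a net of the unit $\ell_p$ sphere on those coordinates, of accuracy $\epsilon$ in $\|\cdot\|_p^p$. This takes $O_\epsilon(k\rho^j)$ atoms, which is at most $N$ for large $n$.

Given $x$, select its $s=jk-(j-1)\lfloor\epsilon k\rfloor$ largest entries (all of them if $s>n$). Within each interval, arrange the selected entries in groups of $j$, with at most one incomplete group. The number of groups is at most

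$$\frac{s+(j-1)(\lfloor\epsilon k\rfloor+1)}{j}<k+1.$$

Approximate each group by a multiple of one atom. Since $s\ge(1-\epsilon)jk$,

$$\Delta_k(x,D)\le\Delta_s(x)+\epsilon\Delta_0(x)\le\Delta_{jk}(x)+2\epsilon\Delta_0(x).$$

It remains to let $\epsilon$ tend to zero slowly with $n$. ∎

For heavy-tailed laws and growing $k$, the error $\Delta_{jk}(x)$ is itself a vanishing fraction of the energy. The next theorem shows that the staircase persists on this finer scale. Let $\Gamma_i$ denote the partial sums of i.i.d. standard exponential variables.

*Theorem 3:* Let $x_1,x_2,\dots$ be i.i.d., with $t^\alpha P(|x_1|>t)$ slowly varying and $0<\alpha<p\le2$. Put $x=(x_1,\dots,x_n)$, and suppose that (1) and (2) hold. Then every sequence of dictionaries with at most $N$ atoms satisfies

$$\Delta_k(x,D)\ge(1-o_P(1))\,\Delta_{jk}(x),$$

and some such sequence satisfies $\Delta_k(x,D)=(1+o_P(1))\Delta_{jk}(x)$. For the latter sequence, if $k$ is constant, then

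$$\frac{\Delta_k(x,D)}{\Delta_0(x)}\longrightarrow\frac{\sum_{i>jk}\Gamma_i^{-p/\alpha}}{\sum_{i\ge1}\Gamma_i^{-p/\alpha}}\quad\text{in distribution,} \tag{20}$$

and if $k\to\infty$, then

$$\frac{\Delta_k(x,D)}{\Delta_k(x)}\longrightarrow j^{\,1-p/\alpha}\quad\text{in probability.} \tag{21}$$

*Proof:* It suffices to treat subsequences along which $k$ is constant or tends to infinity. Note that (1) gives $n=o(N)$, and then (2) gives $k=o(n)$. The variables $y_i=|x_i|^p$ have tail index $\alpha/p<1$.

Let $k$ be constant. By [19], the normalized order statistics of the $y_i$ and their sum converge jointly in distribution to the $\Gamma_i^{-p/\alpha}$ and their sum. Hence $x$ is $\ell_p$-compressible, and $\Delta_{jk}(x)/\Delta_0(x)$ converges to the right side of (20). That limit is almost surely positive, so Theorem 2 gives all the claims.

Now let $k\to\infty$. Choose a regularly varying function $g$, of index $p/\alpha$, with $P(y_1>g(t))\sim1/t$. We recall why, for $s\to\infty$ and $s=o(n)$,

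$$\Delta_s(x)=(1+o_P(1))\,\frac{\alpha}{p-\alpha}\,s\,g(n/s). \tag{22}$$

Fix $u>0$ and put $t=g(n/(us))$. The number of $y_i$ above $t$ has mean $\sim us$ and variance $O(s)$. By Karamata's theorem [20], the sum of the other $y_i$ has mean $\sim\frac\alpha{p-\alpha}ust$, and hence variance $O(st^2)$. Chebyshev's inequality, with $u$ approaching one from either side, gives (22). In particular,

$$\frac{\Delta_s(x)}{\Delta_k(x)}\to r^{1-p/\alpha}\ \text{ in probability whenever }\ \frac sk\to r\in(0,\infty). \tag{23}$$

Fix $\epsilon\in(0,1)$ and put $i=\lfloor\epsilon k\rfloor$. Form $x'$ by setting the $i$ largest entries of $x$ to zero, breaking ties at random. Then $x'$ is exchangeable, and $\Delta_s(x')=\Delta_{s+i}(x)$. Taking $r$ large in (23) shows that $x'$ is $\ell_p$-compressible. Part 1) of Theorem 2 yields

$$\Delta_k(x,D)\ge\Delta_{k+i}(x',D\cup I)\ge\Delta_{j(k+i)+i}(x)-o_P(1)\Delta_i(x).$$

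Part 2) provides a dictionary $D'$ of at most $N/2$ atoms with

$$\Delta_k(x,D'\cup I)\le\Delta_{k-i}(x',D')\le\Delta_{j(k-i)+i}(x)+o(1)\Delta_i(x).$$

Divide by $\Delta_k(x)$, apply (23), and let $\epsilon$ tend to zero slowly. Both bounds tend to $j^{1-p/\alpha}$, which is also the limit of $\Delta_{jk}(x)/\Delta_k(x)$. ∎

## IV. Discussion

### A. Optimality of the Innovation Domain

The case $j=1$ supports the recommendation of [1, Sec. IV-F]. For an $\ell_p$-compressible law with $p\le2$, and for $k=o(n/\ln^8n)$, no basis captures asymptotically more energy with $k$ terms than the innovation basis. This includes arbitrarily ill-conditioned bases. The conclusion persists for all dictionaries of $o(n^2/(k\ell^8))$ atoms. Independence is not needed for this, since exchangeability suffices.

### B. Polynomial Sizes

Let $k=\lfloor n^\kappa\rfloor$ and $N=\lfloor n^\nu\rfloor$, with $0<\kappa<1<\nu$, and suppose that $(\nu-\kappa)/(1-\kappa)$ is not an integer. Then (1) and (2) hold with

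$$j=\left\lfloor\frac{\nu-\kappa}{1-\kappa}\right\rfloor.$$

For Cauchy samples and $p=2$, (21) says that the best dictionary divides the squared error by exactly $j$ in the limit. With $k=\sqrt n$, for example, $n^{1.49}$ atoms bring no gain. With $n^{1.51}$ atoms the squared error is halved, and $n^{1.99}$ atoms do no better.

### C. Exact Representations Over Any Field

*Corollary 1:* Fix integers $m>k\ge1$ and a number $\delta>0$. Let $\mathbb F$ be any field and let $D\subset\mathbb F^n$ be finite. Suppose that at least $\delta\binom nm$ of the $m$-subsets of $[n]$ are supports of linear combinations of at most $k$ elements of $D$. Then $|D|=\Omega(n^{\lceil m/k\rceil})$, with a constant depending only on $k$, $m$, and $\delta$.

*Proof:* Put $j=\lceil m/k\rceil-1$, so that $m>jk$. Let $h(T)$ be the union of the supports of the vectors of weight at most $m$ in the span of $T$. At most $|T|$ of these vectors span all the others, so $|h(T)|\le m|T|$. Every set in hypothesis 2) of Theorem 1 is empty. For any fixed $\omega$ and large $n$, the bound $|D|\le k(n/(\omega^3k^5))^{j+1}$ therefore leaves at most $e^{Ck}n^m/\omega$ supports (enlarge $D$ to $k$ elements if necessary). This is less than $\delta\binom nm$ when $\omega$ is a large enough constant. ∎

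The order is attained by the 0–1 vectors of weight at most $\lceil m/k\rceil$. The case $k=2$, $m=3$, $\mathbb F=\mathbb F_3$ contains [10, Lemma 4].

### D. Scope of the Assumptions

Compressibility cannot be dropped from Theorem 2. For i.i.d. samples with finite variance and nonzero mean, the single atom $(1,\dots,1)$ captures a fixed fraction of the $\ell_2$ energy, while a bounded number of coordinates captures a vanishing fraction.

Two cases are left open. The first is $p>2$, where a bound on the $\ell_p$ energy no longer gives the Euclidean bound needed in Lemma 3. The second is the transition between consecutive steps. For fixed $k$, only the sizes $N\asymp n^{j+1}$ are undecided. For growing $k$, the undecided window is wider by the factor $\ell^{4(j+1)}\le(\ln n)^{4(j+1)}$, and we do not know whether that factor is necessary.

## V. Conclusion

We compared the innovation basis of an exchangeable $\ell_p$-compressible vector, $p\le2$, with all dictionaries of a given size. Outside narrow transition windows, an optimal atom accounts for an integer number $j$ of samples, and atoms supported on $j$ coordinates attain this optimum. Cancellation between atoms brings no further asymptotic gain. For regularly varying tails of index $\alpha<p$, this determines the optimal $k$-term error, including its leading constant.

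## Appendix A: Proof of Lemma 2

Call $\mathcal G$ a cover of $\mathcal F$ if every member of $\mathcal F$ contains a member of $\mathcal G$. The theorem of [14] is the case of Lemma 2 in which $u$ is constant, with an absolute constant $K_0$ in place of $K$. We reduce to it by cloning, as in [16].

Elements of weight zero can be placed in the cover as singletons and then deleted. Choose $\zeta>0$ below every remaining weight, and so small that $K_0\zeta\ln(2k)<1$. Replace each element $B$ by $n_B=\lceil u(B)/\zeta\rceil\le2u(B)/\zeta$ clones. Let $\mathcal F'$ consist of the sets of clones whose projection lies in $\mathcal F$. Its minimal members have at most $k$ elements.

Select each clone independently with probability $K_0\zeta\ln(2k)$. The element $B$ is then hit with probability at most $\min\{1,2K_0u(B)\ln(2k)\}$. With $K=2K_0$, the hypothesis and monotonicity show that the selection lies in $\mathcal F'$ with probability less than $1/2$. By [14], $\mathcal F'$ has a cover $\mathcal G'$ with $\sum_{J\in\mathcal G'}\zeta^{|J|}\le1/2$.

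Now choose one clone of each element, uniformly and independently. The members of $\mathcal G'$ that consist of chosen clones project to a cover of $\mathcal F$. Since $u(B)/n_B\le\zeta$, the expected total $u$-weight of this cover is at most $1/2$. Some choice therefore gives the required cover. ∎

## Appendix B: Proof of Lemma 4

We may assume that $\mu>0$. For $r\le n$, we have $n(n-1)\cdots(n-r+1)\ge(n!)^{r/n}\ge(n/e)^r$. Expanding the product, we obtain, for $t>0$,

$$\mathbb E\prod_a(1+tc_{a\pi(a)})\le\sum_{r=0}^n\frac{(tn\mu)^r}{r!\,(n/e)^r}\le e^{et\mu}.$$

By concavity of the logarithm, $1+tc\ge(1+td)^{c/d}$ for $0\le c\le d$. Markov's inequality then bounds the probability in question by $e^{et\mu}(1+td)^{-y/d}$. The choice $t=y/(e\mu d)$ completes the proof. ∎
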